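# Stochastic Optimization with Debt Sampling: Attaining the Rate of Ideal Importance Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

The variance of stochastic gradient descent (SGD) is smallest when each datapoint is drawn with probability proportional to the norm of its current gradient. Computing this ideal distribution takes a pass over all $n$ datapoints. Existing bandit samplers either compete with the best fixed distribution or need smoothness to track the ideal one. We prove that the ideal convergence rate is attainable for arbitrary convex losses. If the standard guarantee for SGD with the ideal distribution is $\kappa^2$ steps, our method uses $O(\kappa^2)+\tilde O(n\kappa)$ gradient evaluations in total. Under the same assumption, importance-weighted SGD needs $\Omega(n\kappa^2)$ evaluations at high accuracy, whatever its sampler. Every algorithm needs $\Omega(\kappa^2+n\kappa^{2/3})$ evaluations, so the leading term is optimal. A second algorithm matches the term $n\kappa^{2/3}$ when $n$ is large.

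## 1 Introduction

We study regularized empirical risk minimization over a closed convex set $\mathcal W\subseteq\mathbb R^d$:

$$\min_{w\in\mathcal W}F(w):=\frac1n\sum_{i=1}^n\phi_i(w)+\lambda r(w).\tag{1}$$

The sub-cost functions $\phi_i:\mathbb R^d\to\mathbb R$ and the regularizer $r:\mathbb R^d\to\mathbb R$ are convex, and $\lambda\ge0$. We assume no smoothness, so (1) covers hinge, absolute and structured max-margin losses as well as the logistic and squared losses.

A *query* returns a subgradient $\nabla\phi_i(w)$ for one index $i$ and one point $w\in\mathcal W$. At kinks, the oracle follows a fixed but arbitrary selection rule. Projections $\Pi$ onto $\mathcal W$ and proximal steps for $r$ require no queries. We write $f_i=\phi_i/n$ and $g_i=\nabla\phi_i/n$.

For $\lambda=0$, SGD with non-uniform sampling draws $i_t\sim p^t$ and sets

$$w^{t}=\Pi\big(w^{t-1}-\gamma_t\,g_{i_t}(w^{t-1})/p^t_{i_t}\big).\tag{2}$$

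Its guarantee depends on the second moment of the estimator, which Salehi, Celis and Thiran [12] call the *effective variance*:

$$\mathbb V_e(w,p)=\sum_{i=1}^n\frac{\|g_i(w)\|^2}{p_i}\ \ge\ G(w)^2,\qquad G(w):=\sum_{i=1}^n\|g_i(w)\|.\tag{3}$$

Equality holds for the *ideal distribution* $p_i\propto\|g_i(w)\|$. Besides convexity, we assume only that the ideal variance is bounded and that the starting point $w^0\in\mathcal W$ is within distance $R$ of a minimizer $w^\star$:

$$G(w)\le G\ \text{ for all }w\in\mathcal W,\qquad \|w^0-w^\star\|\le R.\tag{4}$$

For a target accuracy $\epsilon\le GR$, put $\kappa=GR/\epsilon$. Given the ideal distribution for free, SGD reaches expected error $\epsilon$ in $\lceil\kappa^2\rceil$ steps. Computing that distribution at every step raises the cost to order $n\kappa^2$, which is also the guarantee for uniform sampling. *Can an algorithm that pays for every gradient it sees match the ideal sampler?*

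Earlier work addresses weaker benchmarks or smoother problems. Classical importance sampling [16] fixes $p$ using the Lipschitz constants of the $\phi_i$. Salehi et al. [12] learn $p$ with a bandit algorithm and come within a factor of 3 of the best fixed distribution. Namkoong et al. [9] give a related guarantee. Borsos, Krause and Levy [2] improve the factor to 1. They also identify the per-step optimum as the desired baseline and remark that competing with it seems hard in general. El Hanchi and Stephens [5] obtain sublinear regret against this baseline, but need Lipschitz gradients and decreasing step sizes. Adaptive samplers for variance-reduced methods [15] also rely on smoothness.

The benchmarks can be far apart. On the unit ball, take $\phi_i(w)=n[w_i-3/4]_+$. At most one loss is active at any point, so $G=1$. Yet each $\phi_i$ has Lipschitz constant $n$, and every fixed $p$ has $\sup_w\mathbb V_e(w,p)\ge n$. Standard results for heavy-tailed noise do not help either. Condition (4) bounds only a first moment, and the rate $T^{-(1-1/q)}$ for a bounded $q$-th moment [10] is vacuous at $q=1$.

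### Our Contributions

We answer the question affirmatively, up to a constant factor and an additive term of lower order in $1/\epsilon$.

**Theorem 1 (Informal Statement of Theorem 3).** *Under (4), an $\epsilon$-optimal point can be found with high probability using*

$$O(\kappa^2)+\tilde O(n\kappa)$$

*queries. Only the second term hides logarithms. For fixed $n$ and $\epsilon\to0$, $(4+o(1))\kappa^2$ queries suffice.*

The method never predicts gradient norms. It assigns every datapoint the same total step size, caps the length of each step, and favors the datapoints that are still owed the most.

Our results are:

- A sampler that asymptotically needs no more draws than the ideal one, even when the gradient norms change adversarially at every step (Section 2).
- An optimization method built on this sampler, with versions for unknown $G$ and for strongly convex costs (Section 3).
- A lower bound of $\Omega(n\kappa^2)$ at high accuracy for update (2), covering every sampler and step-size rule based on past feedback (Section 4.1).
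- A lower bound of $\Omega(\kappa^2+n\kappa^{2/3})$ for all algorithms, and an upper bound of $O(n\kappa^{2/3})+\mathrm{poly}(\kappa)$ (Sections 4.2 and 4.3).

The query complexity under (4) is therefore $\Theta(\kappa^2)$ when $n\ln^{3/2}(2n)\le\kappa$, and $\Theta(n\kappa^{2/3})$ when $n$ exceeds a fixed polynomial in $\kappa$. A gap remains between these regimes.

## 2 Debt Sampling

We first isolate the sampling problem. Each datapoint starts with a *debt* $b_i=1$, the fraction of its total step size that it has yet to receive. Before draw $t$, hidden *sizes* $a_1^t,\dots,a_n^t\ge0$ are fixed, possibly depending on the entire past. In the application they are scaled gradient norms. Drawing $i$ reveals $a_i^t$ and pays $\min\{b_i,1/a_i^t\}$ of its debt, where $1/0=\infty$. The goal is to clear all debts in few draws.

Let $A^t=\sum_i a_i^t$. Ignoring the cap $b_i$, the ideal distribution $p_i^t=a_i^t/A^t$ pays every datapoint $1/A^t$ in expectation. The following inequality lets us match this speed without knowing the sizes.

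**Lemma 1.** *For every distribution $p$ and all positive $c_1,\dots,c_n$,*

$$\sum_i\frac{p_i^2}{c_i}\ge\frac1{\sum_i c_i}.\tag{5}$$

This is the Cauchy–Schwarz inequality applied to $1=\sum_i(p_i/\sqrt{c_i})\sqrt{c_i}$. In (3), a mismatch between probabilities and norms increases the variance. In (5), the same mismatch increases the expected payment, provided that payments are weighted by $p$ itself. We therefore sample from the gradient of a soft maximum of the debts.

> **Algorithm 1: Debt sampling**, with parameter $\beta>0$
>
> Set $b_i=1$ for all $i$. While some debt is positive:
>
> 1. Draw $i$ with probability $p_i^t\propto e^{\beta b_i}\mathbf 1\{b_i>0\}$.
> 2. Observe $a_i^t$ and pay $s=\min\{b_i,1/a_i^t\}$.
> 3. Set $b_i\leftarrow b_i-s$.

**Remark 1.** Exponential weights also underlie EXP3 [1] and the sampler of [12], but Algorithm 1 never divides by a probability. Scaling an update by the observed size is familiar from normalized subgradient steps [13] and from the non-uniform increments of Garg and Könemann [6]. Splitting a large weight into small steps appears in [7].

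**Theorem 2.** *Let $\delta\in(0,1)$ and $L=\ln(n/\delta)$. With probability at least $1-\delta$, whenever debt remains after $t$ draws,*

$$\sum_{j=1}^t\frac1{A^j+n\beta}<1+\frac L\beta.\tag{6}$$

*In particular, suppose that $A^t\le A$ always, with $A>0$, and set $\beta=\sqrt{AL/n}$. Then, with the same probability, all debts are cleared within $\lceil(\sqrt A+\sqrt{nL})^2\rceil$ draws.*

The proof, in Appendix A.1, uses Lemma 1 to show that the sum of the weights contracts in expectation. The coefficient 1 of $A$ is optimal, since any sampler needs at least $A$ draws when all sizes equal $A/n$. Only one weight changes per draw, so a binary tree implements each draw in $O(\log n)$ time.

## 3 Combining Debt Sampling with Stochastic Optimization

Equal total step sizes do not make the updates unbiased, because different datapoints receive their steps at different iterates. We correct this by working in rounds and adding a linear term to each loss. These terms drive the average query points of all datapoints toward one common point.

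Alternating cheap subgradient steps with occasional multiplier updates follows the sliding method of Lan, Lee and Zhou [8]. There, each component has its own iterate and a known Lipschitz-type bound. Here all datapoints share one iterate, because (4) controls their gradients only at a common point.

### 3.1 Rounds

Fix $h>0$ and put $\rho=\sqrt{2h\epsilon}$. A round has a center $x\in\mathcal W$ and starts at $z_0=x$. The first center is $w^0$. Move $t$ *proposes* a point $z_t'\in\mathcal W$, which is then pulled back into the ball of radius $\rho$ around $x$:

$$\nu_t=\Big[\frac{\|z_t'-x\|}{\rho}-1\Big]_+,\qquad z_t=\frac{z_t'+\nu_t x}{1+\nu_t}.\tag{7}$$

After the last move $m$, the weight of the round and the next center are

$$\omega=\frac1{1+\sum_t\nu_t},\qquad x^+=\omega\Big(z_m+\sum_t\nu_tz_t\Big).\tag{8}$$

All the $z_t$ and $x^+$ lie in $\mathcal W$, within distance $\rho$ of $x$. For the analysis, let $D(z)=\frac12\|z-w^\star\|^2$, and define the *gain* of a round as $\Gamma=\sum_t[D(z_{t-1})-D(z_t')]$.

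**Lemma 2.** *Suppose that each round $k=1,\dots,K$ has points $v^k,u_1^k,\dots,u_n^k\in\mathcal W$ and a real number $E_k$ such that*

$$\Gamma_k/h\ \ge\ \sum_i f_i(u_i^k)+\lambda r(v^k)-F(w^\star)-E_k.\tag{9}$$

*Put $S=\sum_k\omega_k$, $\bar w=S^{-1}\sum_k\omega_kv^k$ and $\Delta_i=\sum_k\omega_k(v^k-u_i^k)$. Then*

$$S\big(F(\bar w)-F(w^\star)-\epsilon\big)\le\frac{R^2}{2h}-K\epsilon+\sum_k\omega_kE_k+G(\bar w)\max_i\|\Delta_i\|.\tag{10}$$

The proof is in Appendix A.2. The discrepancies $\Delta_i$ are multiplied only by gradients at the single point $\bar w$. This is why individual Lipschitz constants never appear.

### 3.2 Convex Costs

Choose $\theta\in(0,1]$ and a failure probability $\delta\in(0,1)$. Set

$$K=\Big\lceil\frac{12\kappa\sqrt{\ln 2n}}\theta\Big\rceil,\quad L=\ln\frac{nK}\delta,\quad N=\Big\lceil\frac{4(1+\theta)^4\kappa^2}K+\frac{4nL}\theta\Big\rceil,\quad T=NK,$$

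$$h=\frac{(1+\theta)R^2}{K\epsilon},\quad \eta=\frac R{\sqrt T},\quad A=\frac{2Gh}\eta,\quad \beta=\sqrt{\frac{AL}n},\quad \alpha=\sqrt{\frac{\ln 2n}{2K\rho^2}}.$$

> **Algorithm 2: Optimization with debt sampling**
>
> Set $x=w^0$ and $\Delta_i=0$ for all $i$. For $k=1,\dots,K$:
>
> 1. Set $z=x$ and $u_i^k=0$. Define the shifts below, with $y_i^k=0$ if $\Delta_i=0$:
> $$y_i^k=G\,\frac{\sinh(\alpha\|\Delta_i\|)}{\sum_j\cosh(\alpha\|\Delta_j\|)}\,\frac{\Delta_i}{\|\Delta_i\|}.$$
> 2. Run Algorithm 1 with sizes $a_i=h\|g_i(z)-y_i^k\|/\eta$ at the current $z$. When $i$ is drawn and $s$ is paid, add $sz$ to $u_i^k$. Then propose $\Pi\big(z-sh(g_i(z)-y_i^k)\big)$ and update $z$ by (7). If debt remains after $N$ draws, stop and report failure.
> 3. As the last move of the round, propose
> $$v^k=\arg\min_{w\in\mathcal W}\Big\{\lambda r(w)+\sum_i\langle y_i^k,w\rangle+\frac{\|w-z\|^2}{2h}\Big\}.$$
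> 4. Compute $\omega_k$ and the next center by (8). Add $\omega_k(v^k-u_i^k)$ to each $\Delta_i$.
>
> Return $\bar w=\sum_k\omega_kv^k/\sum_k\omega_k$.

**Theorem 3.** *Under (4), Algorithm 2 makes at most*

$$T\le4(1+\theta)^4\kappa^2+O\Big(\frac{n\kappa\sqrt{\ln 2n}}{\theta^2}\,\ln\frac{nK}\delta\Big)$$

*queries and reports failure with probability at most $\delta$. Whenever it returns a point, $F(\bar w)-F(w^\star)\le\epsilon$.*

The proof is in Appendix A.3. The shifts have total norm at most $G$, so Theorem 2 bounds the length of each round. They also form a no-regret strategy that cancels the last term of (10) up to a small error.

Taking $\theta=1$ and $\theta=\kappa^{-1/3}$ gives the two claims of Theorem 1. The leading term does not depend on the confidence level. Each draw costs one query, one projection and $O(d+\log n)$ operations. The memory requirement is $O(nd)$.

### 3.3 Unknown $G$ and Strongly Convex Costs

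The accuracy of a completed run uses the bound on the gradients only through $G(\bar w)\le G$, which one pass can check. This allows us to guess $G$ safely. Write $C(s)=s^2+ns\ln^{3/2}(2ns)$.

**Corollary 1.** *Assume (4). The following can be achieved without knowing $G$, by algorithms whose output is always $\epsilon$-optimal.*

*(a) Given $R$ and $\epsilon$, the expected number of queries is $O(C(\max\{1,\kappa\}))$.*

*(b) Suppose that $F$ is $\mu$-strongly convex on $\mathcal W$ and $F(w^0)-F(w^\star)\le\epsilon_0$, with $\mu$ and $\epsilon_0\ge2\epsilon$ given. Then the expected number of queries is*

$$O\Big(C\big(\max\{1,G/\sqrt{\mu\epsilon}\}\big)+n\ln^{3/2}(2n)\ln\frac{\epsilon_0}\epsilon\Big).$$

The proof is in Appendix A.4. The leading term in (b) is $O(G^2/(\mu\epsilon))$, again the rate of SGD with the ideal distribution.

**Remark 2.** Control variates can be included at the cost of one pass. Subtract $\langle\nabla\phi_i(w^0),\cdot\rangle$ from each $\phi_i$ and move the average of these terms into the regularizer. The results then hold with $G=\sup_{w\in\mathcal W}\sum_i\|g_i(w)-g_i(w^0)\|$.

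## 4 Lower Bounds and Optimality

Throughout this section $\lambda=0$.

### 4.1 Importance-Weighted SGD

No improvement of the sampler alone can give Theorem 3 for update (2).

**Theorem 4.** *Let $n\ge2$ and $T\ge n^3$. There is a random instance satisfying (4) with $G=3$ and $R=1$ that has the following property. Run (2) with any $p^t$ and $\gamma_t>0$ chosen from earlier feedback. With probability at least $1/2$, every $w$ in the convex hull of $w^0,\dots,w^T$ satisfies*

$$F(w)-F(w^\star)\ge\frac1{96}\sqrt{n/T}.$$

The proof is in Appendix A.5. The instance uses the oracle's freedom at kinks to give a large subgradient to a new, unpredictable datapoint at each step. For $\kappa\ge300n$, update (2) thus needs $\Omega(n\kappa^2)$ queries. As $\epsilon\to0$, Algorithm 2 is faster by a factor of order $n$.

### 4.2 Arbitrary Algorithms

Minimizing one $G$-Lipschitz convex function over a ball of radius $R$ in high dimension requires $\Omega(\kappa^2)$ first-order queries, even with randomization [10, 14]. Taking all $\phi_i$ equal shows that the leading term of Theorem 3 is optimal up to a constant. A number of passes polynomial in $\kappa$ is also necessary.

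**Theorem 5.** *Let $\kappa\ge3$. Suppose that a randomized algorithm makes at most $T$ queries and finds an $\epsilon$-optimal point with probability at least $2/3$ on every instance satisfying (4), in every dimension. Then $T\ge\frac n8\lfloor(\kappa/3)^{2/3}\rfloor$. This holds even if queries also return $\phi_i(w)$.*

The proof, in Appendix A.6, adapts the hidden chain that Carmon, Jambulapati, Jin and Sidford [3] use for the maximum of $n$ losses.

### 4.3 Large Datasets

The exponent $2/3$ in Theorem 5 cannot be increased.

**Theorem 6.** *Under (4), there is an algorithm that finds an $\epsilon$-optimal point with probability at least $2/3$ using $O(n\kappa^{2/3})+P(\kappa)$ queries, where $P$ is a polynomial independent of $n$ and $d$.*

The proof is in Appendix A.7. It uses Lemma 2 again, with a working set in place of the shifts, so that each datapoint has a nonzero discrepancy in at most one round. Spending a constant number of passes per small ball follows [3]. Dorn [4] uses working sets to discover exceptional components in smooth nonconvex problems. Our polynomial $P$ has high degree, and we have not tried to reduce it.

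## 5 Conclusion and Future Work

A bound on the variance of the ideal sampler is enough to obtain its convergence rate on any convex finite sum, up to a constant factor and a lower-order term. Importance-weighted SGD can miss this rate by a factor of $n$. Debt sampling avoids that loss by equalizing step sizes over time rather than in expectation at each step.

Three questions remain open. The first is whether $\tilde O(\kappa^2+n\kappa^{2/3})$ queries suffice for all $n$ and $\kappa$. The second is whether the asymptotic constant 4 can be reduced to 1. The third is whether the memory can be reduced to $O(n+d)$. We have not evaluated the method empirically.

## A Appendix

We use two standard facts. Ville's inequality states that a nonnegative supermartingale satisfies $\Pr(\sup_tZ_t\ge c)\le\mathbb E Z_0/c$. Also, since projections are nonexpansive, every vector $q$ satisfies

$$D(z)-D(\Pi(z-q))\ge\langle q,z-w^\star\rangle-\tfrac12\|q\|^2.\tag{11}$$

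### A.1 Proof of Theorem 2

Let $W^t=\sum_{i:b_i>0}e^{\beta b_i}$ after $t$ draws, so that $W^0=ne^\beta$. Before draw $t$, the term of datapoint $i$ equals $p_i^tW^{t-1}$. Drawing $i$ either removes this term or multiplies it by $e^{-\beta/a_i^t}\le a_i^t/(a_i^t+\beta)$. Conditioning on the past and on the current sizes, Lemma 1 gives

$$\mathbb E[W^t\mid\text{past}]\le W^{t-1}\Big(1-\beta\sum_i\frac{(p_i^t)^2}{a_i^t+\beta}\Big)\le W^{t-1}\exp\Big(-\frac\beta{A^t+n\beta}\Big).$$

Hence $Z_t=W^t\exp\big(\beta\sum_{j\le t}(A^j+n\beta)^{-1}\big)$, set to zero after termination, is a nonnegative supermartingale. With probability at least $1-\delta$, it stays below $ne^\beta/\delta$. While debt remains, $W^t>1$. Taking logarithms proves (6).

If $A^j\le A$ for all $j$, then (6) implies $t<(A+n\beta)(1+L/\beta)$. For $\beta=\sqrt{AL/n}$, the right side equals $(\sqrt A+\sqrt{nL})^2$. $\square$

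### A.2 Proof of Lemma 2

Consider one round. Expanding squares and using (7),

$$D(z_t')+\nu_tD(x)=(1+\nu_t)D(z_t)+\frac{\nu_t}{2(1+\nu_t)}\|z_t'-x\|^2.$$

If $\nu_t>0$, then $\|z_t'-x\|=(1+\nu_t)\rho$. The last term is therefore always at least $\nu_t\rho^2/2=\nu_th\epsilon$. Summing over the moves, with $\Lambda=\sum_t\nu_t$, gives

$$\Gamma\le(1+\Lambda)D(x)-\Big[D(z_m)+\sum_t\nu_tD(z_t)\Big]-\Lambda h\epsilon.$$

Multiply by $\omega=1/(1+\Lambda)$ and apply Jensen's inequality to (8). This yields $\omega\Gamma\le D(x)-D(x^+)-(1-\omega)h\epsilon$. Summing over the rounds,

$$\sum_k\omega_k\Gamma_k/h\le\frac{R^2}{2h}-(K-S)\epsilon.\tag{12}$$

The subgradient inequality at $\bar w$ gives

$$\sum_k\omega_kf_i(u_i^k)\ge Sf_i(\bar w)-\langle g_i(\bar w),\Delta_i\rangle,$$

and convexity gives $\sum_k\omega_kr(v^k)\ge Sr(\bar w)$. By (9), the left side of (12) is thus at least

$$S\big(F(\bar w)-F(w^\star)\big)-G(\bar w)\max_i\|\Delta_i\|-\sum_k\omega_kE_k.$$

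Rearranging proves (10). $\square$

### A.3 Proof of Theorem 3

There are at most $T=NK$ draws, each using one query. The stated bound on $T$ follows from the definitions of $N$ and $K$.

**The rounds finish.** Since $\sinh\le\cosh$, we have $\sum_i\|y_i^k\|\le G$. The sizes are determined before each draw, and by (4) their sum is at most $2Gh/\eta=A$. Using $KA=2(1+\theta)\kappa\sqrt T$,

$$\begin{aligned}
K(\sqrt A+\sqrt{nL})^2&\le(1+\theta)KA+\frac{2nKL}\theta
=2(1+\theta)^2\kappa\sqrt T+\frac{2nKL}\theta\\
&\le\frac T2+2(1+\theta)^4\kappa^2+\frac{2nKL}\theta\le T.
\end{aligned}$$

Thus $N\ge(\sqrt A+\sqrt{nL})^2$. Apply Theorem 2 to each round, conditionally on the earlier rounds and with failure probability $\delta/K$. All rounds finish with probability at least $1-\delta$.

The rest of the proof is deterministic. It applies to any completed run with $G(\bar w)\le G$.

**The gain of a round.** A draw of $i$ with payment $s$ has $\|sh(g_i(z)-y_i^k)\|\le\eta$. By (11) and convexity, its contribution to $\Gamma_k$ is at least

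$$sh\big[f_i(z)-f_i(w^\star)-\langle y_i^k,z-w^\star\rangle\big]-\eta^2/2.$$

By the optimality condition for $v^k$, the last move contributes at least

$$h\Big[\lambda r(v^k)-\lambda r(w^\star)+\sum_i\langle y_i^k,v^k-w^\star\rangle\Big].$$

The payments to $i$ sum to 1, and $u_i^k$ is the corresponding average of its query points. Summing and applying Jensen's inequality proves (9) with

$$E_k=\frac{N\eta^2}{2h}-\sum_i\langle y_i^k,v^k-u_i^k\rangle.$$

Put $Y=\sum_k\omega_k\sum_i\langle y_i^k,v^k-u_i^k\rangle$. Since $\omega_k\le1$ and $NK\eta^2=R^2$,

$$\sum_k\omega_kE_k\le\frac{R^2}{2h}-Y.\tag{13}$$

**The discrepancies.** We use a hyperbolic cosine potential, as in [11]:

$$\Psi(\Delta)=\frac G\alpha\ln\sum_i\cosh(\alpha\|\Delta_i\|).$$

The shifts $y^k$ are the gradient of $\Psi$ at the start of round $k$. In that round, $\|u_i^k-x\|\le\rho$ and $\|v^k-x\|\le(1+\nu_m)\rho\le\rho/\omega_k$. Each increment $\omega_k(v^k-u_i^k)$ therefore has norm at most $2\rho$.

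The Hessian of $\xi\mapsto\cosh(\alpha\|\xi\|)$ is at most $\alpha^2\cosh(\alpha\|\xi\|)I$, because $\sinh(s)/s\le\cosh(s)$. The second derivative of $\Psi$ along the increment is consequently at most $4G\alpha\rho^2$. Taylor's theorem, summed over the rounds, gives

$$\Psi(\Delta)\le\frac{G\ln n}\alpha+Y+2G\alpha K\rho^2.$$

Also, $G\max_i\|\Delta_i\|\le\Psi(\Delta)+(G/\alpha)\ln2$. Substituting $\alpha$ and $K\rho^2=2(1+\theta)R^2$, we get

$$G\max_i\|\Delta_i\|\le Y+4GR\sqrt{(1+\theta)\ln 2n}\le Y+\frac{\theta K\epsilon}2.\tag{14}$$

By (13) and (14), the right side of (10) is at most

$$\frac{R^2}h-K\epsilon+\frac{\theta K\epsilon}2=K\epsilon\Big(\frac\theta2-\frac\theta{1+\theta}\Big)\le0.$$

Since $S>0$, it follows that $F(\bar w)-F(w^\star)\le\epsilon$. $\square$

### A.4 Proof of Corollary 1

(a) For $j=0,1,\dots$, run Algorithm 2 with $\theta=1$, $\delta=1/12$ and the guess $G_j=2^j\epsilon/R$ in place of $G$. If the run finishes, compute $G(\bar w)$ with $n$ queries, and accept if $G(\bar w)\le G_j$. By the deterministic part of Appendix A.3, an accepted point is $\epsilon$-optimal.

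Attempt $j$ costs $O(C(2^j))$ queries. Once $G_j\ge G$, each attempt is accepted with probability at least $11/12$. For $s\ge1$ we have $2C(s)\le C(2s)\le6C(s)$. The costs before the first valid guess and the expected costs after it are therefore both dominated by geometric series, with total $O(C(\max\{1,\kappa\}))$.

(b) Put $\epsilon_j=2^{-j}\epsilon_0$ for $j\le J=\lceil\log_2(\epsilon_0/\epsilon)\rceil$. An $\epsilon_{j-1}$-optimal point is within distance $R_j=\sqrt{2\epsilon_{j-1}/\mu}$ of $w^\star$. Apply (a) from that point with radius $R_j$ and accuracy $\epsilon_j$. This stage has $\kappa_j=2G/\sqrt{\mu\epsilon_j}$. Stages with $\kappa_j<1$ cost $O(C(1))$ each. The bounds for the remaining stages grow geometrically, so their sum is $O(C(\kappa_J))$. $\square$

### A.5 Proof of Theorem 4

**The instance.** Index the coordinates by $0,\dots,T$. Let $\mathcal W=\{w\ge0:\|w\|\le1\}$, $w^0=0$ and $\xi=\frac1{48}\sqrt{n/T}$. Define

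$$\phi_i(w)=-\xi w_0+n\max\{0,-w_1,\dots,-w_T\}.$$

Draw $\sigma_1,\dots,\sigma_T$ independently and uniformly from $\{1,\dots,n\}$. At $w\in\mathcal W$, let $j\ge1$ be the first index with $w_j=0$. The oracle returns $-\xi e_0-ce_j$, where $c=n$ if $i=\sigma_j$ and $c=1$ otherwise. If there is no such $j$, it returns $-\xi e_0$.

These are valid subgradients, and $G(w)\le2+\xi\le3$. On $\mathcal W$ we have $F(w)=-\xi w_0$, so $w^\star=e_0$.

By induction, the first zero among coordinates $1,\dots,T$ of $w^{t-1}$ is coordinate $t$. Step $t$ adds $s(\xi e_0+ce_t)$, where $s=\gamma_t/(np^t_{i_t})>0$, and then possibly scales the point down. Conditionally on the past and on $i_t$, we have $c=n$ with probability $1/n$.

**A potential.** Let $Q(w)=w_0^2/(1+\|w\|^2)$, which does not increase when $w$ is scaled down. Write $Q_t=Q(w^t)$ and $m=s/\sqrt{1+\|w^{t-1}\|^2}$. The addition increases $\|w\|^2$ by at least $s^2c^2$, so

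$$Q_t\le\frac{(\sqrt{Q_{t-1}}+\xi m)^2}{1+c^2m^2}.$$

We bound the conditional expectation of $Q_t^2$ using $(1-q)(a+b)^2\le a^2+b^2/q$, valid for $0<q<1$.

Suppose first that $m\le1/n$. The numerator is at most $Q_{t-1}+3\xi m$, and $\mathbb E(1+c^2m^2)^{-2}\le1-nm^2/2$. Hence $\mathbb EQ_t^2\le Q_{t-1}^2+18\xi^2/n$.

Suppose next that $m>1/n$. By Cauchy–Schwarz, the numerator is at most $(Q_{t-1}+\xi^2)(1+m^2)$. The ratio $(1+m^2)/(1+c^2m^2)$ equals 1 for $c=1$ and is at most $5/8$ for $c=n$. Since $\xi\le1/n$,

$$\mathbb EQ_t^2\le\Big(1-\frac1{2n}\Big)(Q_{t-1}+\xi^2)^2\le Q_{t-1}^2+2n\xi^4\le Q_{t-1}^2+\frac{18\xi^2}n.$$

Now $18\xi^2/n=1/(128T)$. Therefore $Q_t^2+(T-t)/(128T)$ is a nonnegative supermartingale starting at $1/128$. An iterate with $w_0\ge1/2$ has $Q^2\ge1/64$. By Ville's inequality, with probability at least $1/2$ no such iterate occurs. On this event, every point of the convex hull has error at least $\xi/2$. $\square$

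### A.6 Proof of Theorem 5

**The instance.** Rescale so that $G=R=1$. Let $\mathcal W$ be the unit ball and $w^0=0$. Put $k=\lfloor(\kappa/3)^{2/3}\rfloor$, $\gamma=k^{-1/2}$ and $\tau=\gamma/(6k)$.

Divide the coordinates into $k$ blocks of size $m$. Independently for each $j\le k$, choose a uniform coordinate $c_j$ in block $j$ and a uniform datapoint $\sigma_j$. With the convention $w_{c_0}=\gamma$, define

$$f_i(w)=\frac1{\sqrt2\,k}\sum_{j:\sigma_j=i}\big[w_{c_{j-1}}-w_{c_j}-2\tau\big]_+.$$

The oracle uses the zero subgradient for each term whose argument is nonpositive. Then $G(w)\le1$, and the unit vector $\gamma\sum_{j=1}^ke_{c_j}$ attains the minimum value 0. If $|w_{c_k}|\le\tau$, telescoping gives

$$F(w)\ge\frac{\gamma-(2k+1)\tau}{\sqrt2\,k}\ge\frac1{2\sqrt2\,k^{3/2}}>\epsilon.\tag{15}$$

**An idealized oracle.** Suppose that $T\le kn/8$, and fix the algorithm's random bits. Keep a counter $J$, initially 0. On a query $(i,w)$, increase $J$ by one if $J<k$ and $i=\sigma_{J+1}$. Then answer using only the terms $j\le J$.

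As long as $J<j$, this interaction does not depend on $c_j$. A point of $\mathcal W$ has at most $\tau^{-2}$ coordinates larger than $\tau$ in absolute value. Choose $m\ge12k(T+1)/\tau^2$. By a union bound, the following event has probability at least $11/12$: every query point, and the output, satisfies $|w_{c_j}|\le\tau$ for all $j$ above the value of the counter when that point is chosen.

On this event, all terms $j\ge J+2$ vanish at a query made with counter $J$. Term $J+1$ is included in the answer whenever it belongs to the queried datapoint. The idealized and true interactions therefore coincide.

**The counter is slow.** While $J=j-1$, the answers say nothing about $\sigma_j$ except that it has not yet been queried. The probability that this stage ends within $n/4$ queries is thus at most $1/4$.

If $J$ reaches $k$ within $kn/8$ queries, at least $k/2$ stages must have length at most $n/4$. The expected number of such stages is at most $k/4$, so this has probability at most $1/2$. By (15), the algorithm succeeds with probability at most $1/2+1/12<2/3$, a contradiction. $\square$

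### A.7 Proof of Theorem 6

Rescale so that $G=R=1$ and $\epsilon=1/\kappa$. In this proof, set

$$\rho=\epsilon^{1/3},\quad h=\frac1{2\rho},\quad K=\Big\lceil\frac{6\rho}\epsilon\Big\rceil,\quad N=\Big\lceil\frac{48h}\epsilon\Big\rceil,\quad \tau=\frac{\epsilon^2}{192^2K^2N},\quad \zeta=\frac{\tau\epsilon}6.$$

Then $\rho^2=2h\epsilon$, as Lemma 2 requires.

**Envelopes.** For a convex function $f$, define

$$\tilde f(z)=\min\big\{f(u)+\tau\|u-z\|:\ u\in\mathcal W,\ \|u-z\|\le2\rho\big\},$$

with value $+\infty$ if the set is empty. This function is convex, is finite on a neighborhood of $\mathcal W$, and satisfies $\tilde f\le f$ on $\mathcal W$. By the *tangent* of $f_i$ at $z$ we mean $f_i(z)+\langle g_i(z),\cdot-z\rangle$. We need three facts for $z\in\mathcal W$.

*(i) If $\|g_i(z)\|\le\tau$, the tangent $\ell$ of $f_i$ at $z$ lies below $\tilde f_i$. In particular, $\tilde f_i(z)=f_i(z)$.*

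Indeed, $f_i(u)+\tau\|u-w\|\ge\ell(u)+\tau\|u-w\|\ge\ell(w)$ for all $u$ and $w$.

*(ii) With $M=\lceil(4\rho/\zeta)^2\rceil$ queries, one can deterministically compute the slope of an affine function $\ell\le\tilde f_i$ with $\ell(z)\ge\tilde f_i(z)-\zeta$.*

Let $U=\{u\in\mathcal W:\|u-z\|\le2\rho\}$. Starting at $z$, take $M$ projected subgradient steps of size $\rho/\sqrt M$ on $f_i(u)+\tau\|u-z\|$ over $U$. The subgradients have norm at most 2. Let $\psi$ be the average of the tangents of $f_i$ at the iterates $u_t$. Summing the analogue of (11) shows that, for all $u\in U$,

$$\psi(u)+\tau\|u-z\|\ge\frac1M\sum_t\big[f_i(u_t)+\tau\|u_t-z\|\big]-\frac{4\rho}{\sqrt M}\ge\tilde f_i(z)-\zeta.$$

Thus $\tilde\psi\le\tilde f_i$ and $\tilde\psi(z)\ge\tilde f_i(z)-\zeta$. Take $\ell$ to be an affine function supporting $\tilde\psi$ at $z$. Its slope can be computed from the slope of $\psi$ without further queries.

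*(iii) If some $x\in\mathcal W$ has $\|g_i(x)\|\le\tau$ and $\|z-x\|\le\rho$, then the slope $q$ in (ii) has norm at most $4\tau$.*

For $q\ne0$, let $z'=z+\rho q/\|q\|$. Taking $u=x$ in the envelope gives $\tilde f_i(z')\le f_i(x)+2\tau\rho$. By (i) at $x$, we have $\tilde f_i(z)\ge f_i(x)-\tau\rho$. Hence $\rho\|q\|=\ell(z')-\ell(z)\le3\tau\rho+\zeta\le4\tau\rho$.

**The algorithm.** A *sweep* at $w$ queries all datapoints and permanently flags those with $\|g_i(w)\|>\tau$. It flags at most $1/\tau$ of them.

We run $K$ rounds as in Section 3.1. Round $k$ begins with a sweep at its center. Let $H$ be the flagged set after this sweep, and put

$$F_k=\sum_{i\in H}f_i+\sum_{i\notin H}\tilde f_i,$$

so that $F_k\le F$ on $\mathcal W$. The round makes $N$ moves.

At the current point $z$, let $\ell_i$ be the tangent of $f_i$ if $i\in H$ or $\|g_i(z)\|\le\tau$. For the other indices, of which there are at most $1/\tau$, define $\ell_i$ by (ii). Let $q_i$ be the slope of $\ell_i$, and let $q=\sum_iq_i$. Facts (i) and (ii) give

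$$\langle q,z-w^\star\rangle\ge F_k(z)-F(w^\star)-\epsilon/6.\tag{16}$$

By (iii), $\|q_i\|\le4\|g_i(z)\|$ for all $i$, and $\|q_i\|\le4\tau$ for $i\notin H$. Thus $\|q\|\le4$ and $\sum_{i\notin H}\|q_i\|^2\le16\tau$.

Include each $i\notin H$ in a set $B$ independently with probability $1/N$, and compute $q_i$ only for $i\in H\cup B$. Let $\hat q$ be the projection of $\sum_{i\in H}q_i+N\sum_{i\in B}q_i$ onto the ball of radius 4 around the origin. Then

$$\mathbb E\|\hat q-q\|\le\sqrt{16N\tau}=\frac\epsilon{48K}.\tag{17}$$

Propose $\Pi(z-h\hat q/N)$. After the $N$ moves, set $v^k=\frac1N\sum_{t=0}^{N-1}z_t$ and sweep at $v^k$. The final output is the point $\bar w$ of Lemma 2.

**Accuracy.** Every iterate satisfies $\|z-w^\star\|\le1+K\rho\le2K$. Using (11), (16), the bound $8h/N\le\epsilon/6$ and the convexity of $F_k$, we obtain

$$\Gamma_k/h\ge F_k(v^k)-F(w^\star)-\epsilon/3-X_k,$$

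where $X_k$ is the average of $2K\|\hat q-q\|$ over the round. By (17) and Markov's inequality, $\sum_kX_k\le K\epsilon/6$ with probability at least $3/4$.

If $i$ is first flagged by the sweep at $v^k$, let $u_i^k$ attain the minimum defining $\tilde f_i(v^k)$. Otherwise, let $u_i^k=v^k$. By (i), $F_k(v^k)\ge\sum_if_i(u_i^k)$. Hence (9) holds with $E_k=\epsilon/3+X_k$.

Each datapoint is first flagged at most once, so $\|\Delta_i\|\le2\rho$. With probability at least $3/4$, the right side of (10) is therefore at most

$$\rho-K\epsilon+K\epsilon/2+2\rho\le0.$$

**Queries.** The sweeps cost $2nK$ queries. The sets $B$ have expected total size at most $nK$. We stop if this total exceeds $12nK$, which has probability at most $1/12$.

Beyond one query for each member of $B$, a move uses at most $2K/\tau$ queries for flagged datapoints and $M/\tau$ queries for procedure (ii). The total is at most

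$$14nK+\frac{NK(2K+M)}\tau=O(n\kappa^{2/3})+\mathrm{poly}(\kappa),$$

and the success probability is at least $3/4-1/12=2/3$. $\square$
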